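# An exact oracle inequality for density deconvolution with unknown error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study density deconvolution when the error distribution is estimated from a noise sample or from repeated measurements. We construct an adaptive estimator whose risk is at most $1+\delta$ times the exact risk of any spectral cutoff estimator, plus an explicit remainder. No relation between the two sample sizes is required, so the estimation of the noise may be the dominant source of error. The bound holds uniformly over all square integrable densities. There is no logarithmic loss for ordinary smooth errors, nor for supersmooth errors of order below $1/2$, and this order cannot be increased. The main tool is an identity of Stein type for the truncated reciprocal of a Gaussian variable.

**Keywords.** Adaptive estimation. Deconvolution. Exact oracle inequality. Repeated measurements. Unbiased risk estimation.

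## 1 Introduction

Suppose that a square integrable density $f$ has to be estimated from
$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n,$$
where the $X_j$ have density $f$, the errors are identically distributed, and all variables are independent. For a known error law, optimal rates go back to Carroll and Hall (1988) and Fan (1991). Adaptation by penalization is treated in Comte et al. (2006).

When the error law is unknown, it can be learned from $M$ observations of pure noise (Neumann, 1997; Johannes, 2009) or from $M$ pairs of repeated measurements (Delaigle et al., 2008; Comte et al., 2014). We call these the (NS) and (RD) models. Adaptive procedures based on a noise sample were given by Comte and Lacour (2011) and Johannes and Schwarz (2013), under conditions on the decay of the characteristic function of the errors.

Our starting point is Theorem 3.1 of Kappus and Mabon (2013), which covers both models without such conditions. It bounds the risk by an unspecified multiple of the best sum of a squared bias and a penalty. Both parts of this penalty exceed the corresponding variance terms by logarithmic factors.

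Later bounds were obtained by Johannes and Loizeau (2021) on the circle and by Brenner Miguel et al. (2023) for multiplicative errors; see Johannes and Siebel (2026) for linear functionals. The first two papers already avoid a separate penalty for the noise sample, and reach the oracle rate in many cases. Their inequalities hold up to a constant factor and do not cover repeated measurements.

Oracle inequalities with leading constant close to one are known in Gaussian sequence models (Cavalier et al., 2002). Cavalier and Hengartner (2005) and Marteau (2006) allow noisy eigenvalues. Their benchmark is the risk for a known operator, so their bounds are sharp when the perturbation of the operator is negligible. We know of no such inequality for deconvolution when the estimation of the noise contributes to the leading term. This is the situation when few calibration measurements are available.

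We prove such an inequality in both models. Our estimator satisfies the bound of Kappus and Mabon and improves it in three ways.

* The benchmark is the exact risk of the cutoff estimators, with leading constant $1+\delta$, whatever the relative size of $n$ and $M$.
* The logarithms attached to the estimation of the noise disappear for every error law.
* The logarithm attached to the variance is essentially divided by an effective dimension. This makes it negligible for a large class of errors, and we show that it cannot be removed in general.

The selection rule follows the principle of unbiased risk estimation (Stein, 1981). In the (RD) model, our correction is related to the unbiased estimator of the reciprocal of a positive normal mean; see Andrews and Armstrong (2017) and Bhagwat and Marchand (2025). We also compare an empirical characteristic function with a logarithmic threshold, as Duval and Kappus (2018) do.

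Section 2 describes the models and the benchmark. Section 3 contains the adaptive estimator and the main theorem. Section 4 treats the classical error laws and gives a lower bound, and Section 5 concludes. The proofs occupy Section 6 and the Appendix.

## 2 Statistical model, estimation procedure and risk bounds

**Notations.** We write $\langle z\rangle=(1+|z|^2)^{1/2}$ and
$$a(u)=\mathbb E e^{i\pi uX_1},\qquad \varphi(u)=\mathbb E e^{i\pi u\varepsilon_1},\qquad \psi=a\varphi .$$
With this scaling, Plancherel's formula reads $\|f\|^2=\int_0^\infty|a|^2$.

The letter $c$ denotes numerical constants, and $D$ denotes constants depending only on the error law. The letter $C$ denotes constants that are numerical in the (NS) model and depend only on the parameter $\tau$ of Section 3 in the (RD) model. Their values may change between occurrences. None depends on $f$.

### 2.1 Statistical model

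In the (NS) model we also observe independent errors $\varepsilon_{-1},\dots,\varepsilon_{-M}$. We put
$$N=n,\qquad \nu=1,\qquad \chi_j(u)=e^{i\pi u\varepsilon_{-j}}.$$

In the (RD) model we also observe $2M$ independent pairs $Y_{n+j,k}=X_{n+j}+\varepsilon_{n+j,k}$, $k=1,2$, with independent errors. We always assume $\varphi\ge0$ in this model, which holds if the errors are symmetric and $\varphi$ has no zero. As in Kappus and Mabon (2013), one member of each of the last $M$ pairs is added to the sample of $Y$. We put
$$N=n+M,\qquad \nu=2,\qquad \chi_j(u)=\cos\big(\pi u(Y_{n+j,1}-Y_{n+j,2})\big),\quad j\le M.$$

After relabelling, both models provide a sample $Y_1,\dots,Y_N$ and an independent sample $\chi_1,\dots,\chi_M$ with $\mathbb E\chi_j=\varphi^\nu$. For the sharp constant we use the following assumption.

**(A)** $\varphi$ has no zero, and $\varphi(u)\to0$ as $u\to\infty$.

By the Riemann–Lebesgue lemma, this is weaker than assumption (A1) of Kappus and Mabon.

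### 2.2 Estimation procedure and upper bound

Let $\hat\psi(u)=N^{-1}\sum_je^{i\pi uY_j}$ and
$$z=M^{-1/2}\sum_{j=1}^M\chi_j,\qquad \mu=\sqrt M\varphi^\nu,\qquad \zeta=z-\mu .$$
We estimate $1/\varphi$ by $g=M^{1/(2\nu)}\gamma(z)$, where
$$\gamma(z)=\frac{\mathbb 1\{|z|\ge1\}}{z}\quad\text{(NS)},\qquad \gamma(z)=\frac{\mathbb 1\{z\ge1\}}{\sqrt z}\quad\text{(RD)}.$$
The spectral cutoff estimators and their risks are
$$\hat f_m(x)=\operatorname{Re}\int_0^me^{-i\pi ux}\hat\psi(u)g(u)\,du,\qquad R(m)=\mathbb E\|\hat f_m-f\|^2 .$$
They use the truncation of Neumann (1997) and coincide with the estimators (8) of Kappus and Mabon (2013).

Define $v=(|\varphi|^{2\nu}+1/M)^{-1/\nu}$, which is at most $|\varphi|^{-2}$, and
$$b(m)=\int_m^\infty|a|^2,\qquad V(m)=\int_0^mv,\qquad T=\int_0^\infty\frac{|a|^2}{1+M|\varphi|^{2\nu}},$$
$$B(m)=b(m)+\frac{V(m)}N+T.$$
The three terms of $B(m)$ account for the bias, the variance and the estimation of the noise.

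**Proposition 2.1.** *For every error law, $R(m)\le cB(m)$. Under (A), for $M\ge D$ and all $f$, $N$ and $m$,*
$$B(m)\le cR(m)+D(N^{-1}+M^{-1}).\tag{1}$$

The first assertion is a form of the bounds in Comte and Lacour (2011) and Comte et al. (2014).

## 3 Adaptive estimation procedure

The risk $R(m)$ contains the cross term $-2\int_0^m|a|^2\operatorname{Re}\mathbb E(\varphi g)$. A criterion based on $-\|\hat f_m\|^2$ replaces $\operatorname{Re}\mathbb E(\varphi g)$ by $\mathbb E|\varphi g|^2$. These quantities differ by a constant factor at frequencies where $|\mu|$ is of order one, and such frequencies may carry a fixed proportion of the risk.

To correct this, we introduce
$$H(z)=e^{|z|^2}\int_{|z|^2\vee1}^\infty\frac{e^{-t}}t\,dt\quad\text{(NS)},\qquad H(z)=\int_0^\tau\frac{e^{-tz-t^2/4}}{\sqrt{\pi t}}\,\gamma\Big(z+\frac t2\Big)dt\quad\text{(RD)},$$
where $\tau\ge1$ is fixed. Let $G$ be standard complex Gaussian in the (NS) model and $\mathcal N(0,1/2)$ in the (RD) model. Lemma A.1 shows that
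$$|\mu|^{2/\nu}\,\mathbb EH(\mu+G)=\mu^{1/\nu}\,\mathbb E\gamma(\mu+G)\times\begin{cases}1&\text{(NS)},\\ \operatorname{erf}\sqrt{\tau\mu}&\text{(RD)}.\end{cases}\tag{2}$$
In the Gaussian limit, the cross term is therefore expressed through $|\psi|^2$ and the mean of an observable quantity. This is exact in the (NS) model, and accurate for large $\tau$ in the (RD) model.

**Pilot samples.** Fix $K$ with $4\le K\le N\wedge M$. Split the two samples into pilot parts of sizes $N_0=\lceil N/K\rceil$ and $M_0=\lceil M/K\rceil$, and main parts of sizes $N_1=N-N_0$ and $M_1=M-M_0$. A subscript $0$ or $1$ on $\hat\psi,z,\mu,\zeta,g$ indicates the part used. Put
$$h=M_1^{1/\nu}H(z_1),\qquad \hat v=\Big(\frac{M_0}{\langle z_0\rangle^2}\Big)^{1/\nu},\qquad p=h\vee\hat v,\qquad Q=\frac{N_1|\hat\psi_1|^2-1}{N_1-1}.$$

Identity (2) concerns expectations, so it helps only after averaging over many frequencies. An isolated peak of $\psi$ would prevent this averaging. We therefore always retain the frequencies in
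$$S=\{u\ge0:\ N_0|\hat\psi_0(u)|^2>36\,\hat\ell(u)\},\qquad \hat\ell(u)=\log\Big(e+\int_0^u\hat v\Big).$$
Since $\hat v\ge1/2$, this set lies in a deterministic bounded interval.

**Selection.** For $j=0,1,\dots,\lceil\int_0^Np\rceil$, let
$$m_j=\sup\Big\{m\le N:\int_0^mp\le j\Big\},\qquad x_j=3\log(e+j).$$
Let $\hat\omega_j$ be the largest eigenvalue of the matrix with entries $N_1^{-1}\int_0^{m_j}p(u)e^{i\pi u(Y_k-Y_l)}du$, where $k,l$ run over the main sample. Let $\hat\sigma(m)=\sup_t\int_{[t,t+1]\cap[0,m]}\hat v$. The penalty is
$$\operatorname{pen}(j)=\frac{28j}{KN_1}+\frac{1000K^3x_j}{N_1}\Big(\hat\omega_j+\frac{jx_j}{N_1}+\hat\sigma(m_j)\Big).$$
Let $\hat\jmath$ be the smallest minimizer of
$$\int_{[0,m_j]\setminus S}\big(|\hat\psi_1g_1|^2-2Qh\big)+\operatorname{pen}(j),\tag{3}$$
and put $\hat m=m_{\hat\jmath}$. The adaptive estimator is
$$\hat f(x)=\operatorname{Re}\int_{S\cup[0,\hat m]}e^{-i\pi ux}\hat\psi_1(u)g_1(u)\,du .$$

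To state the result, let $q(u)=|\varphi(u)|\vee\mathbb 1\{|u|\le1\}$ and define the effective dimension
$$d(m)=\frac{V(m)}{\sup_u\int_0^mv(t)q(u-t)\,dt}\ \ge1 .$$
With $\ell(m)=\log(e+V(m))$, set
$$\rho(m)=\ell(m)\frac{\log(e\,d(m))}{d(m)}+\frac{\ell(m)}{\sqrt N}+\frac{\ell(m)^2}N .$$

**Theorem 3.1.** *Consider either model, and let $4\le K\le N\wedge M$.*

*(i) For every error law and every square integrable density $f$,*
$$\mathbb E\|\hat f-f\|^2\le C\inf_{0<m\le N}\Big\{B(m)+K^3\,\frac{1+\rho(m)V(m)}N\Big\}.$$

*(ii) Assume (A) and let $0<\delta\le1$. In the (RD) model, take $\tau\ge c\delta^{-2}$. There is a number $K_0$, depending only on $\delta$, $\tau$ and the error law, such that for $K\ge K_0$ and every square integrable density $f$,*
$$\mathbb E\|\hat f-f\|^2\le\inf_{0<m\le N}\Big\{(1+\delta)\,\mathbb E\|\hat f_m-f\|^2+CK^3\,\frac{1+\rho(m)V(m)}N\Big\}+\delta D\Big(\frac1N+\frac1M\Big).$$

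The estimators $\hat f_m$ in (ii) use all $N$ and $M$ observations, and $m$ ranges over real numbers.

Part (i) with $K=4$ already gives the bound of Kappus and Mabon. For an integer $m\ge1$, the first part of their penalty has order $(\lambda+\lambda^2/N)\Delta(m)/N$, where
$$\Delta(m)\ge\int_0^m|\varphi|^{-2}\ge V(m)\vee1,\qquad \lambda=\log(1+m^2\Delta(m))\ge\ell(m)/2.$$
Since $\rho\le2\ell+\ell^2/N$, it dominates $(1+\rho)V/N$. The second part of their penalty is at least a constant times $\sqrt{\log M}\int_0^m|a|^2\langle\mu\rangle^{-2}$, whereas $T\le b(m)+\int_0^m|a|^2\langle\mu\rangle^{-2}$.

## 4 Classical error laws and a lower bound

**Corollary 4.1.** *Suppose that $|\varphi(u)|\asymp(1+u)^{-\beta}e^{-\alpha u^s}$ for $u\ge0$, where either $\alpha=0$ and $\beta>0$, or $\alpha>0$ and $0<s<1/2$. Take $\delta$ and $\tau$ as in Theorem 3.1(ii). For all sufficiently large $K$, all $N,M\ge K$ and all $f$,*
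$$\mathbb E\|\hat f-f\|^2\le(1+\delta)\inf_{0<m\le N}R(m)+\frac{D_K}N+\frac{\delta D}M,$$
*where $D_K$ depends only on $K$, $\tau$ and the error law.*

*In the (NS) model, the choice $K=4\vee\log\log\log(N\wedge M)$ gives, uniformly in $f$ as $N\wedge M\to\infty$,*
$$\mathbb E\|\hat f-f\|^2\le(1+o(1))\inf_{0<m\le N}R(m)+o\Big(\frac{\log N}N+\frac1M\Big).$$

For example, let $\alpha=0$ and $|a(u)|\asymp(1+u)^{-r}$ with $1<2r<2\nu\beta+1$. Then $T\asymp M^{-(2r-1)/(2\nu\beta)}$, while the oracle rate for known errors is $N^{-(2r-1)/(2r+2\beta)}$. The estimation of the noise thus enters the leading term whenever $M\lesssim N^{\nu\beta/(r+\beta)}$. By (1), the remainders in Corollary 4.1 are negligible in this example, however $N$ and $M$ tend to infinity.

The corollary does not extend to $s>1/2$, even if $1+\delta$ is replaced by an arbitrary constant.

**Proposition 4.2.** *In the (NS) model, let $\varphi(u)=e^{-|u|^s}$ with $1/2<s\le2$. For $M\ge N\ge D$, every estimator $\tilde f$, even one that uses the error law, satisfies*
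$$\sup_f\frac{\mathbb E\|\tilde f-f\|^2}{\inf_{0<m\le N}R(m)+1/N}\ge\frac1D(\log N)^{\min(1,\,2-1/s)}.$$

In particular, a logarithmic loss is unavoidable for Cauchy and Gaussian errors. Tsybakov (2000) found this phenomenon in a severely ill-posed sequence model. Our proof uses the two-point argument of Brown and Low (1996).

## 5 Concluding remarks

For ordinary smooth and moderately supersmooth errors, the exact risk of the best cutoff estimator can be matched even when the error law is poorly estimated. For arbitrary errors, the same procedure incurs no logarithmic loss on the term due to the estimation of the noise.

The threshold $K_0$ comes from a compactness argument and is not explicit. The numerical constants in the penalty were chosen for the proofs and would need calibration in practice. We have not settled the boundary case $s=1/2$.

## 6 Proofs

The two models are treated together. Note that $N/K\le N_0\le2N/K\le N/2\le N_1$, and likewise for $M$. Hoeffding's inequality gives
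$$\mathbb P(|\zeta(u)|>t)\le4e^{-t^2/4}.\tag{4}$$
The same bound holds for $\zeta_0$, $\zeta_1$ and $\sqrt{N_0}(\hat\psi_0-\psi)$.

The inequality $\langle x+y\rangle^2\le2\langle x\rangle^2\langle y\rangle^2$ and Lemma A.1(a) yield
$$\frac{v}{2K\langle\zeta_0\rangle^2}\le\hat v\le p\le Cv\big(\langle\zeta_0\rangle^2+\langle\zeta_1\rangle^2\big).\tag{5}$$
For a bounded interval $E$, apply Jensen's inequality with the probability measure proportional to $v\mathbb 1_E$. By (4) and (5),
$$\mathbb E\Big(\int_E\hat v\Big)^{-k}\le cK^k\Big(\int_Ev\Big)^{-k},\qquad k=1,2.\tag{6}$$

### 6.1 Proof of Theorem 3.1

Let $\mathcal F$ be generated by the pilot sample of $Y$ and all the $\chi_j$. Define
$$\mathcal L(t)=\int_0^\infty\big|\hat\psi_1g_1\mathbb 1_{S\cup[0,t]}-a\big|^2,\qquad \Pi(t)=\frac{K^3\hat\ell(t)\hat\sigma(t)}N.$$
Then $\mathcal L(\hat m)=\|\hat f-f\|^2$. We shall bound the finite quantity
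$$\mathcal X=\mathbb E[\mathcal L(\hat m)+\Pi(\hat m)].$$

Put $\tilde a=|a|/\langle\mu_1\rangle$, so that $\int_0^\infty\tilde a^2\le2T$. With the function $J$ of Lemma A.1, set
$$Z=|\psi|^2h-|a|^2\operatorname{Re}(\varphi g_1)=|a|\,\tilde a\,J(\mu_1,\zeta_1).$$
Since $2h\ge8|g_1|^2/7$, we have
$$\begin{aligned}\mathbb E\big[|\hat\psi_1g_1-a|^2-|a|^2\,\big|\,\mathcal F\big]&=|\psi|^2(|g_1|^2-2h)+\frac{(1-|\psi|^2)|g_1|^2}{N_1}+2Z\\&\le\frac{|g_1|^2}{N_1}\mathbb 1\{N_1|\psi|^2<7\}+2Z.\end{aligned}\tag{7}$$

Fix $0<m\le N$. Let $j'=\lceil\int_0^mp\rceil$ and $m'=m_{j'}$. These are $\mathcal F$-measurable, with $m'\ge m$ and $\int_m^{m'}p\le1$. Put $P=\mathbb E\operatorname{pen}(j')$, and note that $P\ge\mathbb E\Pi(m)$.

Let $I$ be the interval between $m$ and $\hat m$, with $S$ removed. We will use
$$\int_{(m\wedge\hat m,\infty)\setminus S}|a|^2\le\mathcal L(\hat m)+b(m).\tag{8}$$
Finally, let $L=\lceil K^{1/4}\rceil$, so that $2\le L\le M_1$, and let $\kappa_L,\kappa'_K$ be as in Lemma A.2. The next three statements are proved in Sections 6.2–6.4.

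**Lemma 6.1.** *With $\eta_1=c(\kappa_L+\kappa_K'+1/K)$,*
$$\mathbb E\mathcal L(m)\le R(m)+\eta_1B(m)+\frac{cK}N,\qquad P\le\frac{CV(m)}{KN}+CK^3\frac{1+\rho(m)V(m)}N.$$

**Proposition 6.2.** *We have*
$$\mathcal X\le\mathbb E\mathcal L(m)+2P+\frac{\mathcal X+b(m)+CT}K+2\,\mathbb E\Big|\int_IZ\Big|+\frac{cK^3}N.$$

**Proposition 6.3.** *With $\eta_2=c\kappa_L+CL^{-1/4}$,*
$$\mathbb E\Big|\int_IZ\Big|\le\eta_2\sqrt{T(\mathcal X+b(m)+P)}.$$

Let $\theta=\eta_2\wedge\frac14$. Proposition 6.3 gives
$$2\,\mathbb E\Big|\int_IZ\Big|\le\theta(\mathcal X+b(m)+P)+(\eta_2+4\eta_2^2)T.$$
Insert this in Proposition 6.2. The coefficient $\theta+1/K$ of $\mathcal X$ on the right is at most $1/2$, and $(1-t)^{-1}\le1+2t$ on $[0,1/2]$. Lemma 6.1 and $R(m)\le cB(m)$ therefore yield
$$\mathbb E\|\hat f-f\|^2\le R(m)+\eta B(m)+CK^3\frac{1+\rho(m)V(m)}N,\tag{9}$$
where $\eta=c(\eta_1+\eta_2+\eta_2^2)+C/K$. This number does not depend on $f$, $m$, $N$ or $M$.

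By Lemma A.2(a), $\eta\le C$, which proves (i). Under (A), Lemma A.2(b) shows that $\limsup_{K\to\infty}\eta$ is zero in the (NS) model and at most $c\tau^{-1/2}$ in the (RD) model. Combining (9) with (1) proves (ii). □

### 6.2 Proof of Lemma 6.1

Write $r_M=\mathbb E|\varphi g-1|^2$ and $w_M=\mathbb E|g|^2$. By independence,
$$R(m)=b(m)+\int_0^m\Big(|a|^2r_M+\frac{(1-|\psi|^2)w_M}N\Big).\tag{10}$$
We have $1/N_1-1/N\le4/(KN)$. Hence replacing $(N,M)$ by $(N_1,M_1)$ increases (10) by at most $c(\kappa'_K+1/K)B(m)$.

It remains to add the frequencies in $S\setminus[0,m]$. If $N_1|\psi(u)|^2<7$ and $u\in S$, then $\sqrt{N_0}|\hat\psi_0(u)-\psi(u)|>3\hat\ell(u)^{1/2}$. By (4) and (6), such frequencies satisfy
$$\mathbb P(u\in S)\le4\,\mathbb Ee^{-2\hat\ell(u)}\le c\min\{1,K^2V(u)^{-2}\}.$$
The set $S$ is independent of both main samples. By (7), its contribution to $\mathbb E\mathcal L(m)$ is at most
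$$\frac cN\int_0^\infty v\min\{1,K^2V^{-2}\}+2\kappa_L\int_m^\infty|a|\tilde a\le\frac{cK}N+\kappa_L(b(m)+2T),$$
where we used $V'=v$. This proves the first assertion.

For the second, we omit the argument $m$ and write $\|\cdot\|_k$ for the norm of $L^k(\mathbb P)$. By (4) and (5), $\|j'\|_2\le C(1+V)$. Since $\log(e+j')\le\ell+\log(1+j'/(e+V))$, we also have $\|x_{j'}\|_4\le C\ell$.

Let $\Omega=\sup_u\int_0^mp(t)q(u-t)\,dt$. Then $\hat\sigma(m')\le1+\Omega$. For a unit vector $y\in L^2[0,m']$ and an observation $Y$ of the main sample,
$$\mathbb E\Big[\Big|\int_0^{m'}y(u)\sqrt{p(u)}\,e^{i\pi uY}du\Big|^2\,\Big|\,\mathcal F\Big]\le\iint_{[0,m']^2}|y(u)|^2p(t)|\psi(u-t)|\,dt\,du\le1+\Omega.$$
Lemma A.3 thus gives $\mathbb E[\hat\omega_{j'}\mid\mathcal F]\le1+\Omega+j'/\sqrt{N_1}$.

By (5), for every $t>0$,
$$\Omega\le\frac{CtV}d+C\int_0^mv\big(\langle\zeta_0\rangle^2+\langle\zeta_1\rangle^2-t\big)_+.$$
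By (4), the last integral has $L^2(\mathbb P)$ norm at most $cVe^{-t/c}$. The choice $t=c\log(ed)$ gives $\|\Omega\|_2\le CV\log(ed)/d$. Hölder's inequality now yields
$$P\le\frac{C(1+V)}{KN}+\frac{CK^3}N\Big(\rho V+\ell+\frac{\ell^2}N\Big).$$
Finally, $V/d\ge\int_0^{m\wedge1}v\ge V\wedge\frac12$, so $\ell+\ell^2/N\le c(1+\rho V)$. □

### 6.3 Proof of Proposition 6.2

In this proof, integrals are oriented and restricted to the complement of $S$. Put
$$\xi=\hat\psi_1-\psi,\qquad \lambda=\frac{N_1}{N_1-1}\le2,\qquad y=2\lambda\psi h-\bar g_1a,\qquad U_j=\int_0^{m_j}h(|\xi|^2-\mathbb E|\xi|^2).$$
Since $Q-|\psi|^2=\lambda(|\hat\psi_1|^2-\mathbb E|\hat\psi_1|^2)$,
$$Qh-\operatorname{Re}(\hat\psi_1g_1\bar a)=Z+\operatorname{Re}(\xi\bar y)+\lambda h(|\xi|^2-\mathbb E|\xi|^2).$$
Comparing the values of (3) at $\hat\jmath$ and $j'$ gives
$$\mathcal L(\hat m)+\operatorname{pen}(\hat\jmath)\le\mathcal L(m')+\operatorname{pen}(j')+2\int_{m'}^{\hat m}Z+2\int_{m'}^{\hat m}\operatorname{Re}(\xi\bar y)+2\lambda(U_{\hat\jmath}-U_{j'}).\tag{11}$$

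Conditionally on $\mathcal F$, we apply Lemma A.3 to the vectors $u\mapsto\sqrt{p(u)}e^{i\pi uY_k}$ of $L^2[0,m_j]$. Their squared norms are at most $j$. Write $\Theta_j=x_j(\hat\omega_j+jx_j/N_1)/N_1$.

*The quadratic term.* Take for $A$ the multiplication by $\sqrt{h/p}\,\mathbb 1_{S^c}$. This gives
$$2\lambda U_j\le\frac{28j}{KN_1}+480K^3\Theta_j+\Delta_j,$$
where $\Delta_j\ge0$ and
$$\mathbb E\sum_j\Delta_j\le\frac{cK^3}N\sum_{j\ge0}\frac j{(e+j)^3}\le\frac{cK^3}N.$$
Moreover, $\mathbb EU_{j'}=0$.

*The linear term.* Let $\beta_j^2=|\int_{m'}^{m_j}|y|^2/p|$. Restrict $y/\sqrt p$ to the domain of this integral and, if it is nonzero, normalize it. The last inequality of Lemma A.3, applied to this vector in $L^2[0,m_{j\vee j'}]$, gives
$$2\int_{m'}^{m_j}\operatorname{Re}(\xi\bar y)\le\frac{\beta_j^2}{68K}+8160K\,\Theta_{j\vee j'}+\Delta'_j,$$
where $\Delta_j'\ge0$ and $\mathbb E\sum_j\Delta_j'\le cKN^{-1}\sum_{j\ge0}(e+j)^{-2}$. By Lemma A.1,
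$$|y|^2/p\le32|\psi|^2h+4|a|^2\le68|a|^2+C\tilde a^2\langle\zeta_1\rangle^4.$$
Together with (8), this gives $\mathbb E\beta_{\hat\jmath}^2\le68(\mathcal X+b(m))+CT$.

*Conclusion.* We have $8160K\le510K^3$ and $\hat\ell(m_j)\le x_j$. Hence
$$\frac{28\hat\jmath}{KN_1}+480K^3\Theta_{\hat\jmath}+8160K\,\Theta_{\hat\jmath\vee j'}\le\operatorname{pen}(\hat\jmath)-\Pi(\hat m)+\operatorname{pen}(j').$$
By (7) and $\int_m^{m'}|g_1|^2\le7/4$,
$$\mathbb E\mathcal L(m')\le\mathbb E\mathcal L(m)+\frac cN+2\,\mathbb E\int_m^{m'}Z.$$
Take expectations in (11) and insert these bounds. The two integrals of $Z$ add up to $\int_m^{\hat m}Z$, which proves the claim. □

### 6.4 Proof of Proposition 6.3

Choose deterministic points $0=t_0<t_1<\dots<t_L=\infty$ such that the integrals $\int_{t_{l-1}}^{t_l}\tilde a^2$ are equal. Each is at most $2T/L$. Put $I_l=[t_{l-1},t_l)\setminus S$.

Up to a null set, $I$ consists of some complete cells $I_l$ with $t_l\le m\vee\hat m$, and at most two pieces of cells. Let
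$$\Lambda=\int_I|a|^2+\Pi(m\vee\hat m).$$
By (8), $\mathbb E\Lambda\le\mathcal X+b(m)+P$.

*The two pieces.* Let $E_l=\int_{t_{l-1}}^{t_l}\tilde a^2\langle\zeta_1\rangle^8$. By Lemma A.1(c), the pieces contribute at most $C(\Lambda\max_lE_l)^{1/2}$. Furthermore,
$$\mathbb E\max_lE_l\le\Big(\sum_l\mathbb EE_l^2\Big)^{1/2}\le cTL^{-1/2}.$$
Their expected contribution is therefore at most $CL^{-1/4}(T\,\mathbb E\Lambda)^{1/2}$.

*The complete cells.* For $l<L$, put $\Lambda_l=\int_{I_l}|a|^2+\Pi(t_l)/L$. This depends only on the pilot samples. Since $\Pi$ is nondecreasing, the sum of the $\Lambda_l$ over the complete cells is at most $\Lambda$. By Cauchy–Schwarz, the expected contribution of these cells is at most
$$(\mathbb E\Lambda)^{1/2}\Big(\sum_{l<L}\mathbb E\frac{(\int_{I_l}Z)^2}{\Lambda_l}\Big)^{1/2}.\tag{12}$$

Expand the square as a double integral over $(u,t)$. Where $|u-t|\ge L$, use the definition of $\kappa_L$. Elsewhere, use the bound $|Z|\le C|\psi|\sqrt v\,\tilde a\langle\zeta_1\rangle^4$ from Lemma A.1(c), followed by $2xy\le x^2+y^2$. This gives
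$$\mathbb E\Big[\Big(\int_{I_l}Z\Big)^2\,\Big|\,\text{pilots}\Big]\le\kappa_L^2\frac{2T}L\int_{I_l}|a|^2+C\int_{t_{l-1}}^{t_l}\tilde a(u)^2\int_{I_l\cap[u-L,u+L]}|\psi(t)|^2v(t)\,dt\,du.\tag{13}$$

If $t\notin S$, then $|\psi(t)|^2\le72\hat\ell(t)/N_0+2|\hat\psi_0(t)-\psi(t)|^2$. Thus, for $t\le t_l$,
$$\mathbb E\big[|\psi(t)|^2\mathbb 1\{t\notin S\}\,\big|\,\chi_1,\dots,\chi_M\big]\le\frac{74K\hat\ell(t_l)}N.$$
Define $\sigma$ like $\hat\sigma$, with $v$ in place of $\hat v$. The integral of $v$ over $[0,t_l]\cap[u-L,u+L]$ is at most $2L\sigma(t_l)$. Also, (6) applied to a maximizing interval gives $\mathbb E[\sigma(t_l)/\hat\sigma(t_l)]\le cK$.

Now divide (13) by $\Lambda_l$. For its last term, use $\Lambda_l\ge K^3\hat\ell(t_l)\hat\sigma(t_l)/(NL)$. The factor $\hat\ell(t_l)$ cancels, and
$$\mathbb E\frac{(\int_{I_l}Z)^2}{\Lambda_l}\le\frac{2T}L\Big(\kappa_L^2+\frac{CL^2}K\Big).$$
Insert this in (12). Since $L/\sqrt K\le cL^{-1/4}$, the proposition follows. □

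### 6.5 Proof of Proposition 2.1

The first assertion follows from (10) and Lemma A.2(a).

For the second, take $u_*$ and $M_*$ from Lemma A.2(b), and enlarge $u_*$ so that $|\varphi|^2\le1/2$ beyond it. For $M\ge M_*$, (10) gives
$$cR(m)\ge b(m)+\int_{u_*\le u\le m}\Big(\frac{|a|^2}{\langle\mu\rangle^2}+\frac vN\Big).$$
The part of $T$ beyond $m$ is at most $b(m)$. The interval $[0,u_*]$ contributes at most $D(N^{-1}+M^{-1})$ to $V(m)/N+T$, because $\varphi$ has no zero and $|a|\le1$. □

### 6.6 Proof of Corollary 4.1

Set $s=0$ if $\alpha=0$, and let $1\le m\le N$. Uniformly in $M$, we have $v\le Dv(m)$ on $[0,m]$ and $v\ge v(m)/D$ on $[m-m^{1-s}/2,m]$.

The quantity $\sup_u\int_0^mq(u-t)\,dt$ is at most $D$ if $\alpha>0$, and at most $Dm^{1-\min(\beta,1/2)}$ if $\alpha=0$. Hence $d(m)\ge m^{1-s}/D$ in the first case, and $d(m)\ge m^{\min(\beta,1/2)}/D$ in the second. Also, $\ell(m)\le D(m^s+\log m)$. Since $s<1/2$ and $m\le N$, there is $r>0$ such that $\rho(m)\le Dm^{-r}$.

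It follows that $K^3\rho(m)\le1/K$ for $m\ge DK^{4/r}$. For smaller $m$, we use $\rho\le2\ell+\ell^2$ and $V(m)\le\int_0^m|\varphi|^{-2}$. Altogether,
$$K^3(1+\rho(m)V(m))\le V(m)/K+\exp(DK^{4/r}),\qquad 0<m\le N.$$
In (9), the first term on the right increases $\eta$ by $C/K$. Inequality (1) then gives the first assertion.

For the stated choice of $K$ in the (NS) model, $\eta\to0$ and $\exp(DK^{4/r})=o(\log N)$. This gives the second. □

### 6.7 Proof of Proposition 4.2

Let $F_0(x)=(1-\cos\pi x)/(\pi x)^2$ and $F(x)=(F_0(x)+F_0(x-1))/2$. Then $F$ is a density with $F(x)\ge1/(c\langle x\rangle^2)$. The function $u\mapsto\int e^{i\pi ux}F(x)\,dx$ is Lipschitz and supported in $[-1,1]$.

Define $k$, $\lambda$ and $t$ by
$$k^s=\tfrac14\log N,\qquad\lambda=1\wedge k^{1-s},\qquad t^2=\epsilon N^{-1/2}\log N,$$
with $\epsilon>0$ to be chosen. For large $N$, the functions
$$f_0(x)=\lambda F(\lambda x),\qquad f_1(x)=f_0(x)(1+t\cos\pi kx)$$
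are densities, and $\|f_1-f_0\|^2\asymp\lambda t^2$.

The transform of $f_1-f_0$ is supported where $||u|-k|\le\lambda$. On this set, $\varphi\asymp N^{-1/4}$ and $|\varphi'|\le DN^{-1/4}/\lambda$. Under $f_0$, the density of $Y$ is at least $\lambda/(D\langle\lambda x\rangle^2)$.

Let $\Psi$ be the difference of the two characteristic functions of $Y$. By Plancherel's formula, the chi-square divergence for one observation is at most
$$\frac D\lambda\int\big(|\Psi|^2+\lambda^2|\Psi'|^2\big)\le Dt^2N^{-1/2}=\frac{D\epsilon\log N}N.$$
The noise sample has the same law under both hypotheses. For small fixed $\epsilon$, the likelihood ratio of all the data thus has second moment at most $N^{1/4}$ under $f_0$.

By Proposition 2.1 and $M\ge N$, we have $R(1)\le D/N$ under $f_0$, and $R(k+\lambda)\le Dk^{1-s}N^{-1/2}$ under $f_1$.

If $\mathbb E_0\|\tilde f-f_0\|^2>N^{-7/8}$, the assertion holds at $f_0$. Otherwise, Cauchy–Schwarz gives
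$$\mathbb E_1\|\tilde f-f_0\|\le N^{-5/16}=o(\|f_1-f_0\|).$$
Then $\mathbb E_1\|\tilde f-f_1\|^2\ge\lambda t^2/D$. The ratio at $f_1$ is at least $\lambda k^{s-1}(\log N)/D$, which has the stated order. □

## A Appendix

In the first lemma, $\mu$ and $\zeta$ are numbers and $z=\mu+\zeta$. They are complex in the (NS) model, and real with $\mu\ge0$ in the (RD) model. We put $\kappa=0$ in the (NS) model and $\kappa=\tau^{-1/2}$ in the (RD) model.

**Lemma A.1.** *Let $J(\mu,\zeta)=\langle\mu\rangle\big(|\mu|^{2/\nu}H(z)-\operatorname{Re}(\mu^{1/\nu}\gamma(z))\big)$.*

*(a) We have $|\gamma|^2\le\frac74H$, $\ |\gamma(z)|^2\le2\langle z\rangle^{-2/\nu}$ and $H(z)\le C\langle z\rangle^{-2/\nu}$.*

*(b) For $|\mu|\ge2$,*
$$\Big|\mu^{1/\nu}\gamma(z)-1+\frac\zeta{\nu\mu}\Big|\le\frac{c\langle\zeta\rangle^4}{|\mu|^2},\qquad\Big||\mu|^{2/\nu}H(z)-1+\frac2\nu\operatorname{Re}\frac\zeta\mu\Big|\le\frac{C\langle\zeta\rangle^4}{|\mu|^2}.$$

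*(c) For all $\mu$,*
$$|\mu^{1/\nu}\gamma(z)-1|\le\frac{c\langle\zeta\rangle^4}{\langle\mu\rangle},\qquad|\mu|^{2/\nu}H(z)\le2+\frac{C\langle\zeta\rangle^4}{\langle\mu\rangle^2},\qquad|J|\le C\Big(\frac{|\mu|}{\langle\mu\rangle}\Big)^{1/\nu}\langle\zeta\rangle^4.$$

*(d) Identity (2) holds, and $|\mathbb EJ(\mu,G)|\le\kappa$.*

*Proof.* In the (NS) model, for $|z|\ge1$,
$$|z|^2H(z)=\int_0^\infty\frac{e^{-t}}{1+t/|z|^2}\,dt.$$
This lies in $[1-|z|^{-2},1]$ and is at least $\int_0^\infty e^{-t}(1+t)^{-1}dt=0.596\ldots>4/7$.

In the (RD) model, let $W$ have the Gamma distribution with shape $1/2$ and scale $1$. For $z\ge1$,
$$zH(z)=\mathbb E\Big[\mathbb 1\{W\le\tau z\}\,e^{-W^2/(4z^2)}\Big(1+\frac W{2z^2}\Big)^{-1/2}\Big].$$
This lies in $[1-cz^{-2},1]$ and is at least $\mathbb E[\mathbb 1\{W\le1\}(1-W/2)]\ge\operatorname{erf}(1)-1/4>4/7$.

For the remaining values of $z$, we have $\gamma=0$ and $0\le H\le C$. In the (RD) model, $H$ also vanishes for $z<1-\tau/2$. This proves (a).

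If $|\mu|\ge2$ and $|\zeta|\le|\mu|/2$, then
$$\mu^{1/\nu}\gamma(z)=(1+\zeta/\mu)^{-1/\nu},\qquad|\mu|^{2/\nu}H(z)=|1+\zeta/\mu|^{-2/\nu}(1+O(|\mu|^{-2})),$$
and (b) follows from Taylor's formula. If $|\zeta|>|\mu|/2$, it follows from $|\gamma|\le1$ and $H\le C$. Part (c) follows from (b) when $|\mu|\ge2$, and from the same two bounds when $|\mu|<2$.

We turn to (d). In the (NS) model, $e^{-|z|^2}H(z)$ is Lipschitz and has Gaussian decay. Its Wirtinger derivative $\partial_z$ equals $-e^{-|z|^2}\gamma(z)$ almost everywhere. Integration by parts over $\mathbb C$ gives
$$\mathbb E\gamma(\mu+G)=-\frac1\pi\int\partial_z\big(e^{-|z|^2}H(z)\big)\,e^{z\bar\mu+\bar z\mu-|\mu|^2}=\bar\mu\,\mathbb EH(\mu+G).$$
This is (2), and it implies $\mathbb EJ(\mu,G)=0$.

In the (RD) model, completing the square gives
$$\mathbb E\big[e^{-t(\mu+G)-t^2/4}\gamma(\mu+G+t/2)\big]=e^{-t\mu}\,\mathbb E\gamma(\mu+G).$$
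Integration against $(\pi t)^{-1/2}$ over $[0,\tau]$ yields (2). Since $1-\operatorname{erf}(x)\le e^{-x^2}$, we obtain $|\mathbb EJ(\mu,G)|\le(1+\mu)\sqrt\mu\,e^{-\tau\mu}\le\tau^{-1/2}$. □

We now return to the random functions of Section 2.2. Put $J_M(u)=J(\mu(u),\zeta(u))$, and recall that $r_M=\mathbb E|\varphi g-1|^2$ and $w_M=\mathbb E|g|^2$. Define
$$\kappa_L=\sup\big\{|\mathbb EJ_M(u)|\vee|\mathbb E[J_M(u)J_M(t)]|^{1/2}:\ M\ge L,\ u,t\ge0,\ |u-t|\ge L\big\},$$
$$\kappa'_K=\sup_{M\ge K}\ \sup_{u\ge0}\Big\{\langle\mu\rangle^2|r_{M_1}-r_M|+\frac{|w_{M_1}-w_M|}v\Big\}.$$

**Lemma A.2.**

*(a) For every error law, $r_M\le c\langle\mu\rangle^{-2}$, $w_M\le cv$, $\kappa_L\le C$ and $\kappa'_K\le c$.*

*(b) Under (A), $\limsup_{L\to\infty}\kappa_L\le\kappa$ and $\kappa'_K\to0$. Moreover, there are $u_*$ and $M_*$, depending on the error law, such that $r_M\ge\langle\mu\rangle^{-2}/c$ and $w_M\ge v/c$ for $u\ge u_*$ and $M\ge M_*$.*

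*Proof.* Consider the triple
$$\big(J_M,\ \langle\mu\rangle^2|\varphi g-1|^2,\ |g|^2/v\big)=\big(J(\mu,\zeta),\ \langle\mu\rangle^2|\mu^{1/\nu}\gamma(z)-1|^2,\ \langle\mu\rangle^{2/\nu}|\gamma(z)|^2\big).\tag{14}$$
By Lemma A.1, its entries are bounded by $C\langle\zeta\rangle^4$, $c\langle\zeta\rangle^8$ and $c\langle\zeta\rangle^2$. With (4), this proves (a). It also shows that weak convergence implies convergence of moments in what follows.

Take any sequence of pairs $(M,u)$ with $M\to\infty$. Along a subsequence, the covariance matrix of $\chi_1(u)$ converges. By Lindeberg's theorem, $\zeta(u)$ then converges in law to a centred Gaussian variable $G'$. Passing to a further subsequence, we are in one of two cases.

*Case 1: $\mu$ has a finite limit $\mu_\infty$.* Then $\varphi(u)\to0$, so (A) forces $u\to\infty$ and $\varphi(2u)\to0$. In the (NS) model, $\mathbb E|\chi_1|^2=1$ and $\mathbb E\chi_1^2=\varphi(2u)$. In the (RD) model, $\mathbb E\chi_1^2=(1+\varphi(2u)^2)/2$. Hence $G'$ has the law of $G$. Since $\gamma$ and $H$ are continuous almost everywhere, (14) converges in law to its value at $(\mu_\infty,G)$.

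*Case 2: $|\mu|\to\infty$ and $\mu/|\mu|\to\vartheta$.* By Lemma A.1(b), (14) converges in law to
$$\big(-\nu^{-1}\operatorname{Re}(G'/\vartheta),\ \nu^{-2}|G'|^2,\ 1\big).$$

In both cases, $\lim|\mathbb EJ_M(u)|\le\kappa$, using Lemma A.1(d) in the first.

Next consider two frequencies $u,t\ge0$ with $|u-t|\to\infty$. The covariances between the real and imaginary parts of $\chi_1(u)$ and those of $\chi_1(t)$ are bounded by
$$c\big(|\varphi(u-t)|+|\varphi(u+t)|+|\varphi(u)\varphi(t)|\big)\longrightarrow0.$$
By the joint central limit theorem, the two Gaussian limits are independent. Thus every subsequential limit of $|\mathbb E[J_M(u)J_M(t)]|$ is at most $\kappa^2$. This proves the assertion on $\kappa_L$.

If $K\to\infty$ and $M\ge K$, then $M_1/M\to1$. The triples (14) for the sizes $M$ and $M_1$ then have the same limit law along each of the above subsequences. The ratios of their normalizing factors tend to one. Hence $\kappa_K'\to0$.

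Finally, if both $M$ and $u$ tend to infinity, then $G'$ has the law of $G$ in both cases. With $\zeta$ replaced by $G$, the expectations of the last two entries of (14) are continuous positive functions of $\mu$. They have positive limits at infinity, and they involve neither $\tau$ nor the error law. They are therefore bounded below by a positive numerical constant, which gives the last assertion. □

The last lemma uses the following inequality of Bousquet (2002). Let $\Gamma$ be the supremum of the empirical means, over $n$ i.i.d. observations, of a countable family of centred real functions. If these functions are bounded by $b$ and have variances at most $\omega$, then for $y>0$,
$$\mathbb P\Big(\Gamma>\mathbb E\Gamma+\sqrt{2y(\omega+2b\,\mathbb E\Gamma)/n}+\frac{by}{3n}\Big)\le e^{-y}.\tag{15}$$

**Lemma A.3.** *Let $W_1,\dots,W_n$ be i.i.d. in a separable complex Hilbert space with inner product $(\cdot|\cdot)$, and suppose that $\|W_1\|^2\le V_0$. For $x\ge1$, put*
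$$\Xi=\frac1n\sum_k(W_k-\mathbb EW_k),\qquad\omega=\sup_{\|t\|\le1}\mathbb E|(t|W_1)|^2,$$
$$\hat\omega=\sup_{\|t\|\le1}\frac1n\sum_k|(t|W_k)|^2,\qquad\Theta=\frac xn\Big(\hat\omega+\frac{V_0x}n\Big).$$
*Then $\hat\omega$ is the largest eigenvalue of the matrix $((W_k|W_l)/n)_{k,l}$, and $\mathbb E\hat\omega\le\omega+V_0/\sqrt n$. For every linear contraction $A$, every unit vector $t$ and every $K\ge1$,*
$$\mathbb E\Big(\|A\Xi\|^2-\Big(1+\frac7K\Big)\mathbb E\|A\Xi\|^2-120K^3\Theta\Big)_+\le\frac{cK^3V_0e^{-x}}n,$$
$$\mathbb E\big(|(t|\Xi)|^2-120\,\Theta\big)_+\le\frac{cV_0e^{-x}}n.$$

*Proof.* The numbers $\omega$ and $\hat\omega$ are the norms of the operator $\mathbb E[W_1\otimes W_1]$ and of its empirical version. The latter has the same nonzero eigenvalues as the stated matrix. The expected Hilbert–Schmidt distance between the two operators is at most $V_0/\sqrt n$. This proves the assertions on $\hat\omega$.

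Let $t_*$ attain the supremum defining $\omega$. The variable $|(t_*|W_1)|^2$ is nonnegative, with mean $\omega$ and second moment at most $V_0\omega$. Chernoff's method, with $e^{-s}\le1-s+s^2/2$ for $s\ge0$, shows that $\hat\omega\ge\omega-\sqrt{2V_0\omega y/n}$ with probability at least $1-e^{-y}$. On this event,
$$\omega\le2\hat\omega+2V_0y/n.\tag{16}$$

Apply (15) to $\Gamma=\|A\Xi\|$ with $b=2\sqrt{V_0}$. With probability at least $1-e^{-y}$,
$$\Gamma\le(1+1/K)\,\mathbb E\Gamma+\sqrt{2y\omega/n}+3Ky\sqrt{V_0}/n,$$
and therefore
$$\Gamma^2\le(1+7/K)\,\mathbb E\Gamma^2+K^3\big(8y\omega/n+36V_0y^2/n^2\big).$$

Take $y=x+r$ with $r\ge0$. Inequality (16) gives $8x\omega/n\le24\Theta+8V_0r^2/n$. Since $\omega\le V_0$, we find that, with probability at least $1-2e^{-x-r}$,
$$\Gamma^2\le(1+7/K)\,\mathbb E\Gamma^2+96K^3\Theta+cK^3V_0(r+r^2)/n.$$
Integration over $r$ proves the first inequality.

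For the second, take $K=1$ and let $A$ be the projection on $t$. Then $8\,\mathbb E\Gamma^2\le8x\omega/n$, which on the same event is at most $24\Theta+8V_0r^2/n$. Integrating over $r$ again finishes the proof. □
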